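# A Strongly Polynomial Algorithm for $n$-fold Integer Programs with a Near-Linear Exponent in the Number of Linking Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n$-fold integer program consists of $n$ bricks, each with $s$ local equations, joined by $r$ linking equations, with coefficients bounded by $a$. Koutecký, Levin and Onn solved it in strongly polynomial time with parameter dependence $a^{O(r^2s+rs^2)}$. Later work made the dependence on $n$ almost linear, but kept the term $r^2s$ in the exponent.

We remove this term for programs in standard form. For arbitrary local matrices, right-hand sides and linear objectives, we give a deterministic strongly polynomial algorithm with parameter dependence $2^{\tilde O((r+s)s^2\log a)}$. For fixed $s$ and $a$, the exponent drops from quadratic in $r$ to $O(r\log^3 r)$. Two-sided bounds are allowed: $s$ of them per brick are free, and the exponent grows with the logarithm of the total range of the others.

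## 1 Introduction

We study the problem
$$\min\Big\{\sum_{i=1}^n w^ix^i \;\Big|\; \sum_{i=1}^n C_ix^i=b^0,\quad D_ix^i=b^i\ (i\in[n]),\quad l\le x\le u,\quad x\in\mathbb Z^{nt}\Big\}. \tag{IP}$$
Here $C_i\in\mathbb Z^{r\times t}$ and $D_i\in\mathbb Z^{s\times t}$ have entries of absolute value at most $a$, where $a\ge2$ and $r,s\ge1$. Bounds may be infinite. The vectors $x^i$ are the *bricks*, and the blocks may differ between bricks.

Koutecký, Levin and Onn [17] showed that (IP) with identical blocks is *strongly fixed-parameter tractable*: the number of arithmetic operations is a function of $r,s,a$ times a polynomial in $nt$, whatever the size of $w,b,l,u$. Their algorithm and its successors [7, 9, 14] tabulate partial sums of the linking equations. These sums range over a box of side $(rsa)^{O(rs)}$ in dimension $r$, which explains the exponent $r^2s$. In many applications $s$ is a small constant and $r$ is the parameter of interest, so this term dominates.

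### 1.1 Contributions

Let $R\ge2$ be an integer with the following property. In every brick, after at most $s$ variables are disregarded, the variables with two finite bounds satisfy $\sum(u_v-l_v)\le R$. In standard form, where $l=0$ and $u=\infty$, we may take $R=2$. For binary variables we may take $R=\max\{2,t\}$.

**Theorem 1.** *Problem (IP) can be solved deterministically with*
$$2^{O\left((r+s)\,\left(s^2\log(sa)+\log(rR)\right)\,\log^2(rs\log(aR))\right)}\cdot(nt)^{O(1)}$$
*arithmetic operations. The algorithm is strongly fixed-parameter tractable.*

| Source | Parameter dependence | Fixed $s,a,R$ | Strongly polynomial |
|---|---|---|---|
| [17, Theorem 4] | $a^{O(r^2s+rs^2)}$ | $2^{\tilde O(r^2)}$ | yes |
| [14] | $(rsa)^{O(r^2s+s^2)}$ | $2^{O(r^2\log r)}$ | no |
| [7] | $2^{O(rs^2)}(rsa)^{O(r^2s+s^2)}$ | $2^{O(r^2\log r)}$ | yes |
| Theorem 1 | $2^{\tilde O((r+s)(s^2\log a+\log R))}$ | $2^{O(r\log^3r)}$ | yes |

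The improvement has three limits. The earlier bounds do not depend on $R$, and we gain nothing when $R$ is exponential in $rs$. We gain only when $r$ exceeds $s$ by a polylogarithmic factor. Our polynomial in $nt$ is much larger than the almost linear one of [7].

Theorem 1 follows from a result on *knapsack-fold programs*. In these, a brick picks one option from a list and then fills a few large unbounded knapsacks. Section 3.1 defines them, together with the parameters $H$ and $L=O(\log(r\log H))$.

**Theorem 2.** *An $H$-regular knapsack-fold program can be solved in time $H^{O((r+s)L^2)}$ times a polynomial in its encoding length.*

### 1.2 Interpretation of Results

The proof rests on three observations.

First, if an integer optimum is not optimal for the relaxation, then rounding must be obstructed. The obstruction is a linear form that is almost integral on all changes that are cheap under a suitable price (Lemmas 3 and 7). Deleting the expensive choices damages the optimum in only a few bricks, and the number of such rounds is near-linear in $r$.

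Second, guessing the price outright in every round would restore the quadratic exponent. Instead we list the prices so that a long list forces a proportional decrease in the logarithm of the number of possible linking sums (Lemma 4). The branching then telescopes.

Third, damage to a brick with a huge right-hand side must not grow from round to round. We decompose each brick into one-dimensional knapsacks (Section 4), where repairs are additive (Lemma 6).

### 1.3 Related Work

Without local equations but with upper bounds, Eisenbrand and Weismantel [11] obtained $(ra)^{O(r^2)}$. Rohwedder and Węgrzycki [20] asked whether such exponents are necessary, including for $n$-fold programs in standard form.

Chen, Mao and Zhang [3, 4] recently obtained an exponent of $a$ that is linear in $r$, for fixed $r$ and no local equations. See [5] for further progress, including a bound of Jansen and Schumacher with explicit dependence on $r$. The paper [4] is the closest to ours. It already combines a linear programming price, a cheap reserve for rounding, new integer coordinates and a volume potential. Reserves of this kind go back to work on subset sums such as [6]. For a single all-ones local row, see [15, 16].

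Bricks are split into small bricks in [8, 19], using a common dilation that is doubly exponential in the block dimensions. Our knapsacks avoid the common dilation.

We also use Bogolyubov's Fourier argument [21], the support bound of Eisenbrand and Shmonin [10], a discrete form of economic cap covering [2], region growing [18], and barycentric spanners [1]. The reduction of the numerical data follows [17].

**Organization.** Section 2 proves three general lemmas. Section 3 proves Theorem 2. Section 4 derives Theorem 1.

## 2 Rounding and Covering

### 2.1 Preliminaries

Logarithms are binary. For real $\alpha$, let $\{\alpha\}\in(-\frac12,\frac12]$ be its remainder modulo $1$, and let $\|\alpha\|=|\{\alpha\}|$. A *signed sum* has coefficients in $\{0,\pm1\}$. A family of vectors is *dissociated* if its subset sums are distinct. We write $X^{+m}$ for the $m$-fold sumset of $X$.

Fix a polytope $\mathcal P$, a cost $w$, an integer matrix $M$ with $p$ rows, and a finite set $B\subseteq\mathbb Z^p$. A *price* is a linear function $f=\tau w+\pi M$ with $\tau>0$ and $\pi\in\mathbb R^p$. We put
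$$\mathrm{gap}_f(y)=fy-\min_{\mathcal P}f,\qquad \mathrm{LP}(b)=\min\{wy\mid y\in\mathcal P,\ My=b\},$$
$$\mathrm{cap}(f,h)=\{b\in B\mid \exists y\in\mathcal P:\ My=b,\ \mathrm{gap}_f(y)\le h\}.$$

### 2.2 Rounding

**Lemma 3.** *Let $H\ge400$ and $Z\ge1$ be integers. Let the columns $M_i\in\mathbb Z^p$ have entries bounded by $Z$ and be partitioned into $m$ groups, where $(mZH^4)^p\le2^H$. Let $Q\ni0$ be a compact convex set of nonnegative vectors $\xi$ whose sum on each group is at most $1$. Let $c\ge0$ and $\gamma>0$ satisfy $c\xi\le\gamma$ on $Q$. For $\chi\in\mathbb R^p$ put*
$$\nu(\chi)=\max_{\xi\in Q}\sum_i\xi_i\|\chi M_i\|.$$
*Let $y\in\mathbb Z^p$, and let $\mathcal K\subseteq\mathbb R^p$ be compact, convex and symmetric. Assume:*

1. *$|\kappa M_i|$, $|\kappa y|$ and $|\kappa M\xi|$ are at most $H^{-11}$ for all $\kappa\in\mathcal K$, all $i$ and all $\xi\in Q$;*
2. *whenever $\nu(\chi)\le H^7$, some $\kappa\in\mathcal K$ makes $(\chi-\kappa)y$ and all $(\chi-\kappa)M_i$ integral.*

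*Then some set of columns, at most one from each group, has sum $y$ and $c$-cost at most $10\gamma$.*

*Proof.* Any $H$ vectors with entries bounded by $mZ$ have at most $(2mZH+1)^p<2^H$ subset sums. So a dissociated family of such vectors has fewer than $H$ members.

**Step 1: Choosing directions.** We construct indices $i_q$, integers $n_q\in[m]$ and points $\xi^q\in Q$. The vectors $n_qM_{i_q}$ will be dissociated, and with $T_q=20H^2n_q$ the following will hold.

> $(*)$ Let every group independently contribute at most one column, column $i$ with probability $\xi^q_i/(HT_q)$. Then $M_{i_q}$ is a signed sum of the contributed columns with probability at least $1-1/(20H)$.

Let $\mathcal S=\{\chi\mid \|\chi M_{i_q}\|\le1/(5Hn_q)\text{ for all }q\}$. We stop when $\nu\le H^7$ on $\mathcal S$.

Otherwise take $\chi\in\mathcal S$ and $\xi\in Q$ with $\sum_i\xi_i\|\chi M_i\|>H^7$. For each power of two $n'\le m$, consider the class
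$$J=\{i\mid 1/(4n')<\|\chi M_i\|\le1/(2n')\}.$$
There are at most $H$ classes, and the other indices contribute at most $1/2$ to the sum. Hence some class has $\xi(J)\ge n'H^6$.

Sample as in $(*)$ with this $\xi$ and $n'$. The probabilities on $J$ sum to at least $H^3/20$. The sampled columns that are not signed sums of the other sampled columns are dissociated, so there are fewer than $H$ of them. Take expectations and use the independence of the groups. It follows that some $i\in J$ fails to be a signed sum of the columns sampled from the other groups with probability at most $20/H^2\le1/(20H)$.

Append $(i,n',\xi)$. We have $\|\chi n'M_i\|>1/4$, whereas $\chi$ is within $1/5$ of an integer on every signed sum of the earlier vectors. So the family stays dissociated, and the construction stops with fewer than $H$ members.

**Step 2: Sampling.** Every group independently picks at most one column together with a label $(q,j)$, $j\in[T_q]$. It picks column $i$ with label $(q,j)$ with probability $\xi^q_i/(HT_q)$. The set $F$ of picked columns has mean $\frac1H\sum_q\xi^q\in Q$.

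Call the label $(q,j)$ a *switch* if $M_{i_q}$ is a signed sum of the columns with this label, and fix one such sum. The switch is *on* if we select the positive terms of the sum, and *off* if we select its negative terms. Turning it on adds $M_{i_q}$.

By Markov's inequality and a union bound, with probability at least $0.9$ every $q$ has at least $T_q/2$ switches. In that event use exactly $T_q/2$ switches for each $q$, half of them on. Otherwise use none. Let $F'\subseteq F$ consist of the columns that are not terms of a used switch, and select each of them with probability $1/2$. The selection $x$ satisfies
$$Mx=\tfrac12\sum_{i\in F}M_i+\tfrac12\sum_{i\in F'}\pm M_i$$
with independent uniform signs.

By assumption 1, the set $\mathcal C=\{\kappa\in\mathcal K\mid\nu(\kappa)\le H^7\}$ is convex and symmetric. For $\kappa\in\mathcal C$, its values on the two sums above have second moments at most $H^{-22}+H^{-4}$ and $H^{-4}$. Thus $\mathbb E|\kappa Mx|\le2H^{-2}$.

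A basis of maximum volume in $\mathcal C$ has at most $p\le H$ elements, and it represents all of $\mathcal C$ with coefficients in $[-1,1]$. So, with probability at least $0.9$, we have $|\kappa Mx|\le1/10$ throughout $\mathcal C$. Also $c(F)\le10\gamma$ with probability at least $0.9$. Fix an outcome with all three properties. By assumption 2, the vector $y'=y-Mx$ satisfies $\|\chi y'\|\le1/6$ for all $\chi\in\mathcal S$.

**Step 3: Correcting the sum.** Let $X=\sum_q\omega_qM_{i_q}$, where the $\omega_q$ are independent and uniform in $\{0,\dots,5Hn_q-1\}$. Let $S$ and $S'$ be independent sums of $H$ independent copies of $X$. The characteristic function $\psi$ of $S-S'$ is nonnegative.

The geometric series gives $|\mathbb E e^{2\pi\mathrm i\chi X}|\le1/(10Hn_q\|\chi M_{i_q}\|)$ for each $q$. Hence $\psi\le4^{-H}$ outside $\mathcal S$. The variable $S$ takes at most $(10mZH^3+1)^p\le2^H$ values, so $\int_{[0,1]^p}\psi=\Pr[S=S']\ge2^{-H}$. Therefore
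$$\Pr[S-S'=y']=\int_{[0,1]^p}\psi(\chi)\cos(2\pi\chi y')\,d\chi\ \ge\ \tfrac12\,2^{-H}-\tfrac32\,4^{-H}>0 .$$
So $y'=\sum_qk_qM_{i_q}$ with $|k_q|\le5H^2n_q=T_q/4$. Flip $|k_q|$ suitable switches for each $q$. The result is a subset of $F$ with sum $y$. ∎

### 2.3 Covering

Fix integers $m>G\ge p+1$. For nonempty $X\subseteq B$, choose $G$ points of $X$, with repetitions allowed, that include the vertices of a simplex of maximum volume in the affine hull of $X$. The *core* of $X$ is $X^{+(m-G)}$ translated by the sum of these points. It is a subset of $X^{+m}$.

**Lemma 4.** *Let $f=\tau w+\pi M$ and $f'=\tau'w+\pi'M$ with $\tau'\le\tau$. If the cores of $\mathrm{cap}(f,h)$ and $\mathrm{cap}(f',h)$ meet, then $\mathrm{cap}(f,h)\subseteq\mathrm{cap}(f',2mh)$.*

*Proof.* There is an affine function $\varphi$ with $\mathrm{gap}_{f'}(y)=\varphi(My)+\frac{\tau'}{\tau}\mathrm{gap}_f(y)$. The function $\varphi+h$ is nonnegative on $X=\mathrm{cap}(f,h)$ and at most $2h$ on $\mathrm{cap}(f',h)$.

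A common point of the cores is a sum of $m$ points of either cap. Hence the values of $\varphi+h$ on the simplex chosen for $X$ sum to at most $2mh$. Every $b\in X$ is an affine combination of that simplex with coefficients in $[-1,1]$, so $\varphi(b)+h\le2mh$. A point $y$ that witnesses $b\in X$ then has $\mathrm{gap}_{f'}(y)\le2mh$. ∎

**Lemma 5.** *Fix $b,\tau,h,S$ with $\mathrm{LP}(b)$ finite. Let $\Pi$ be the set of prices $f=\tau w+\pi M$ with $\|\pi\|_\infty\le2^S$ and $\tau\mathrm{LP}(b)+\pi b-\min_{\mathcal P}f\le h$. If $\Pi\neq\emptyset$, then with a linear optimization oracle for $\mathcal P$ one can compute, in polynomial time, a price $\tilde f\in\Pi$ such that*
$$\mathrm{gap}_f(y)\le2(p+1)\big(\mathrm{gap}_{\tilde f}(y)+h\big)\qquad\text{for all }f\in\Pi,\ y\in\mathcal P .$$

*Proof.* Using [1, 13], compute at most $p+1$ members of $\Pi$ of which every member is an affine combination with coefficients in $[-2,2]$. Let $\tilde f$ be their average, and let $y_b$ attain $\mathrm{LP}(b)$.

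On $\Pi$, the affine function $\varphi(f)=fy-fy_b+h$ satisfies $0\le\mathrm{gap}_f(y)\le\varphi(f)\le\mathrm{gap}_f(y)+h$. Since it is nonnegative, $\varphi(f)\le2(p+1)\varphi(\tilde f)$. ∎

## 3 Knapsack-fold Programs

### 3.1 Preliminaries

A brick of a *knapsack-fold program* has at most $s$ knapsacks and a set of *options*. Each knapsack has an integer capacity and its own nonempty set of *items* $u$, with positive integer weights $\delta_u$. An option has a nonnegative integer weight in each knapsack of its brick. Options and items are the *columns*. Each column has a cost and a linking vector in $\mathbb Z^r$.

A *solution* picks one option in every brick and a nonnegative integer number of copies of every item, so that all knapsacks are filled exactly. It is *feasible* if its linking vectors sum to $b^0$. We seek a cheapest feasible solution.

**Parameters.** For an integer $G\ge1000$ put
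$$H=G^{10},\quad \eta=H^{-20},\quad h_\ell=H^{12+9\ell},\quad V=H^{27}h_L,\quad E=H^7V,\quad Y=H^{10}V,\quad K=H^{25}E^2 .$$
Here $L$ is the least positive integer with $2^L\ge5r\log^2K$. Since $K=H^{117+18L}$, we have $L=O(\log(r\log H))$. The program is *$H$-regular* if:

- $s\le G$ and $2^L\le G$;
- item weights are at most $G$, and option weights are at most $G^2$;
- linking entries are at most $HE$ in absolute value;
- every capacity is at least $E$, and the number of bricks plus the sum of all capacities is at most $2^G$.

The programs derived below have option weights up to $G^3$. We always discard options that cannot be completed to a solution.

**Knapsack facts.** Let $\delta\le G$ be the weight of an item, and let $d$ be the greatest common divisor of the weights in its knapsack. The pigeonhole principle gives the following.

**(K1)** Every multiset of items of the knapsack has a submultiset of weight divisible by $\delta$ that omits fewer than $G$ items. Every multiple of $d$ is congruent modulo $\delta$ to the weight of fewer than $G$ items.

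In particular, an option can be completed exactly when it leaves a multiple of $d$ in each knapsack.

A *kernel vector* is an integer vector on the columns that has weight zero in every knapsack and whose option entries sum to zero in every brick. A *move* at a solution $x$ is a kernel vector $z$ within one brick with $\|z\|_1\le H$ and $x+z\ge0$. A family of moves is *compatible* if the sum of their negative parts is at most $x$.

**(K2)** For solutions $x$ and $y$, the difference $y-x$ is a sign-compatible sum of compatible moves at $x$. In each brick, all but at most one of them exchange items of weight at most $G^2$ within one knapsack.

Indeed, while a knapsack has $G$ items to add and $G$ to remove, two nonempty submultisets of these have equal weight, and we split them off. Afterwards at most $G+G^2+G^3$ items remain in each knapsack.

For a linear function $f$, fix in each knapsack a *best* item $u_f$ that minimizes $f_u/\delta_u$. Put $\bar f_u=f_u-\delta_uf_{u_f}/\delta_{u_f}\ge0$. Let $\mathrm{gap}_{f,i}(x)$ be the excess of $f$ in brick $i$ over its minimum there. Define $\bar f_o$ for options so that $\mathrm{gap}_{f,i}(x)=\bar f_o+\sum_u\bar f_ux_u$ whenever $x$ uses $o$. Replacing items by best items and using (K1) gives the next fact.

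**(K3)** Some minimizer of $f$ uses fewer than $G$ items other than $u_f$ in each knapsack. Any multiset of items used by $x$ in brick $i$ has total $\bar f$-value at most $\mathrm{gap}_{f,i}(x)$, once fewer than $G$ items per knapsack are omitted.

Thus we can optimize over a brick by dynamic programming, and over the convex hull of all solutions with side constraints by [13].

**Generators.** By (K1), each knapsack has an integer combination $\zeta$ of items with weight $d$ and $\|\zeta\|_1\le2G$. Fix a reference option $\hat o$ in each brick. Identify columns with unit vectors, and put
$$g_u=u-\frac{\delta_u}{d}\zeta,\qquad g_o=o-\hat o-\sum_{\text{knapsacks}}\frac{\mathrm{weight}(o)-\mathrm{weight}(\hat o)}{d}\,\zeta .$$
These are kernel vectors of $\ell_1$-norm at most $H$. Every kernel vector $z$ equals $\sum_vz_vg_v$, where $v$ runs over all columns.

### 3.2 The Algorithm

We perturb the costs lexicographically. This makes the optimum $x^*$ unique. It also makes the optimum of each linear program in Step 1 unique in the original variables, because the encoding length of their vertices is bounded independently of the costs.

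The algorithm explores a tree of *states*. A state has the following components.

- A knapsack-fold program $\mathcal R$. Its items, called *free*, are some of the original items. Each of its options consists of an original option and some non-free items. So its solutions are solutions of the original program. *Distance* means $\ell_1$-distance in the original variables.
- An integer matrix $M$ on the columns of $\mathcal R$, with $p$ rows. The first $r$ rows are the linking rows.
- A finite set $B\subseteq\mathbb Z^p$, and a set of *marked* bricks.
- A list of *recorded* elements of $\mathbb G=(\frac1K\mathbb Z/\mathbb Z)^r$. We view them as vectors in $[0,1)^r$ padded with zeros. An element is *new* if it is not a signed sum of recorded ones.
- Vectors $e^1,\dots,e^p\in\mathbb R^p$. We write $\mathcal K(c)=\{\sum_j\mu_je^j\mid |\mu_j|\le c\}$.

Every state satisfies three conditions.

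**(S1)** For $j\le r$, the vector $e^j$ is the $j$-th unit vector divided by $K$. For $j>r$, it is $(\theta^j+\kappa^j,-1,0,\dots,0)$ with $-1$ in position $j$. Here $\theta^j$ is recorded, and $\kappa^j\in\mathcal K(1)$ involves only earlier vectors.

**(S2)** We have $|e^jMz|\le H\eta\|z\|_1$ for all kernel vectors $z$, and $e^j$ varies by at most $Y$ on $B$.

**(S3)** For each recorded $\theta$, some $\kappa\in\mathcal K(H^2)$ makes $(\theta-\kappa)Mz$ integral for all kernel vectors $z$.

The root has the original program, $p=r$, nothing marked or recorded, and $B=\{b\in\mathbb Z^r\mid\|b-b^0\|_\infty\le K\}$. A state at depth $k$ is processed as follows. The polytope $\mathcal P$ is the convex hull of the solutions of $\mathcal R$.

**Step 1: Trying to finish.** For each $b\in B$, solve $\mathrm{LP}(b)$. If its optimum is a solution of the original program, find the cheapest feasible solution within distance $E$ of it. This is a dynamic program over the changes in the linking and local sums, with $K^{O(r+s)}$ states per variable. The algorithm returns the best solution found anywhere in the tree, or reports infeasibility.

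**Step 2: Listing prices.** For each $b\in B$ and each power of two $\tau\in[2^{-S},2^S]$, compute the price of Lemma 5 with $h=h_0$, if it exists. These prices are the *candidates*. The number $S$ is a sufficiently large polynomial in the size of the input and the state; see Lemma 7.

**Step 3: Restricting.** For a candidate $f$ and a level $0\le\ell<L$, put $\beta=h_\ell/V\le H^{-27}$ and form a program $\mathcal R'$.

- The items with $\bar f_u\le\beta$ stay free.
- A new option consists of an old option and newly non-free items of weight at most $G^2$ per knapsack. It must be completable and have total $\bar f$-value at most $\beta$.
- Among new options with equal weights and equal $M$-vector, only the cheapest is kept.

The new options are computed by dynamic programming. Gaps continue to refer to $\mathcal R$. By (K3), $\mathcal R'$ contains a minimizer $\hat x$ of $f$ with fewer than $G$ free non-best items per knapsack. Its options serve as the reference options.

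**Step 4: Testing.** Try all $\chi=\theta+\kappa$, where $\theta$ is new and $\kappa\in\mathcal K(1)$ has coefficients in $\frac1Y\mathbb Z$. For each column $v$ of $\mathcal R'$ put $\epsilon_v=\{\chi Mg_v\}$. Then $\epsilon z\equiv\chi Mz \pmod 1$ for kernel vectors $z$. The pair $(f,\ell)$ *passes* if some $\chi$ satisfies the following three conditions.

- **(T1)** Every item has $|\epsilon_u|\le\eta$.
- **(T2)** At most $2H^2V$ unmarked bricks have an option with $|\epsilon_o|>\eta$. We mark these bricks. In every marked brick we then discard all options except $\hat o$.
- **(T3)** After this, $\epsilon$ varies by at most $Y$ on the set of $y$ in the convex hull of the solutions of $\mathcal R'$ with $\mathrm{gap}_f(y)\le h_{\ell+1}$ and $My\in\operatorname{conv}B$.

A passing pair, with one such $\chi$, defines a possible child. The child has program $\mathcal R'$ and records $\theta$. There are two cases.

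- If $c\theta=\sum_{j>r}c_j\theta^j$ in $\mathbb G$ for some integers $1\le c\le H$ and $|c_j|\le H$, then $M$ gets no new row, and $B'=\mathrm{cap}(f,h_{\ell+1})$.
- Otherwise append the integer row $(\chi Mg_v-\epsilon_v)_v$ to $M$, and put $e^{p+1}=(\chi,-1)$. On solutions, $e^{p+1}M$ equals $\epsilon$ up to a constant. Choose an interval of length $Y$ that contains its values on the set in (T3). Let $B'$ consist of the integer extensions $b'$ of points of $\mathrm{cap}(f,h_{\ell+1})$ with $e^{p+1}b'$ in this interval.

**Step 5: Branching.** Put $m=G(G-k)$ and $\Phi=|B^{+m}|$. For a candidate $f$ let
$$j_\ell(f)=\log\Big(\Phi\,\big/\,\big|\mathrm{cap}(f,h_\ell)^{+(m-G)}\big|\Big)\ge0 .$$
The *class* $(\ell,j)$ consists of the candidates that pass at level $\ell$ and satisfy $\lceil j_\ell\rceil=j$ and $j_\ell\le2j_{\ell+1}+1$. Scan each class in order of increasing $\tau$. Keep $f$ if the core of $\mathrm{cap}(f,h_\ell)$ is disjoint from the cores already kept in this class. The kept candidates give the children.

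**The state conditions are preserved.** The recorded elements have distinct subset sums in $\mathbb G$, so $k\le r\log K\le G/5$. The combinations of the $\theta^j$ with coefficients in $\{0,\dots,H\}$ are distinct, so
$$p\le p_{\max}:=r+r\log_HK=O(rL),\qquad p+2<G.$$

Every option consists of at most $1+ksG^2\le H$ columns of any earlier state. Together with (T1)–(T3), this gives (S2). It also shows that the entries of $M$ are at most $HK$, and that option weights are at most $G^3$.

Condition (S3) is immediate when a row is added. Otherwise, on kernel vectors, $c\epsilon$ is congruent modulo $1$ to $\kappa'M$, where
$$\kappa'=\sum_{j>r}c_j(e^j-\kappa^j)+c\kappa\in\mathcal K(H(p+2)).$$
Both functions are smaller than $1/2$ in absolute value on the generators, so they agree on all kernel vectors. Hence $\kappa'/c-\kappa\in\mathcal K(H^2)$ satisfies (S3) for $\theta$.

### 3.3 Correctness

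Assume that the program is feasible. A brick is *intact* in a state if $x^*$ solves this brick of $\mathcal R$, and *damaged* otherwise. A state at depth $k$ is *good* if the following hold.

**(G1)** Every solution $y$ of $\mathcal R$ within distance $E$ of $x^*$ has $My\in B$.

**(G2)** At most $kHV$ unmarked bricks are damaged, at most $2kH^2V$ bricks are marked, and $x^*$ uses at most $4kH^4V$ non-free items in damaged bricks.

The root is good. In a good state, at most $H^3V$ bricks are damaged, and $x^*$ has at most $H^5V$ non-free items in them.

Fix a good state. Let $\mathcal Y$ be obtained from $\mathcal R$ by giving each damaged brick a single private option, namely the non-free part of $x^*$ in that brick. Its entries in the added rows of $M$ are irrelevant, and we set them to zero. Then $x^*$ is a solution of $\mathcal Y$, and it is the cheapest one with its $M$-vector. Differences of solutions of $\mathcal Y$ are kernel vectors of $\mathcal R$. Private options leave at least half of each capacity to the free items.

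**Lemma 6 (Repair).** *For every price $f$ there is a solution $x'$ of $\mathcal R$ with these properties:*

- *it is within distance $E$ of $x^*$, and agrees with $x^*$ on intact bricks;*
- *in each damaged brick it omits at most $H$ of the free items of $x^*$;*
- *$\mathrm{gap}_f(x')$ is at most the gap of $x^*$ in $\mathcal Y$.*

*Proof.* In a damaged brick, start with a minimizer of $f$ in $\mathcal R$ as in (K3). In a knapsack of capacity $\Lambda$, its best items have weight at least $\Lambda-G^3-G^2$.

By (K1), the free items of $x^*$ in this knapsack have a submultiset $T$ of at most that weight, divisible by $\delta_{u_f}$, that omits at most $G^3+G^2+G$ items. Substitute $T$ for best items of the same weight. This adds $\bar f(T)$ to the gap. In $\mathcal Y$, the reverse substitution improves $x^*$ by the same amount.

If $x^*$ has $F_i$ non-free items in the brick, then the distance within the brick is at most $H^2+HF_i$. The total is at most $2H^6V\le E$. ∎

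**Lemma 7 (Obstruction).** *Either Step 1 finds $x^*$, or there are a price $f$ within the ranges of Step 2, a solution $x^0$ of $\mathcal Y$, and a vector $\chi=\theta+\kappa$ with $\theta$ new and $\kappa\in\mathcal K(1)$, such that:*

1. *$x^*$ has $f$-gap at most $h_0$ in $\mathcal Y$;*
2. *$x^0$ uses fewer than $H$ distinct items in each brick;*
3. *every compatible family of moves at $x^0$ in $\mathcal Y$ satisfies $\sum_z\big(\|\chi Mz\|-fz\big)\le H^{11}$.*

*Proof.* Minimize $wy$ over the convex hull of $\mathcal Y$ subject to $My=Mx^*$. Let the value be $wx^*-\gamma$. Duality gives a price $c=w+\pi^0M$ that is minimized at the optimum, and under which $x^*$ has gap $\gamma$.

If $\gamma=0$, then Lemma 6 gives a minimizer $x'$ of $c$ in $\mathcal R$. It is the optimum of $\mathrm{LP}(Mx')$, and $Mx'\in B$ by (G1). So Step 1 finds $x^*$. Assume now that $\gamma>0$.

*The base point.* The vector $Mx^*$ is a convex combination of the images of at most $p+1$ integer minimizers of $c$. We merge them two at a time. By (K2), two minimizers differ by compatible moves, and all these moves have $c$-value zero. The image of any convex combination of the two is also attained by taking at most $p$ of these moves fractionally. Round those down.

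By (S2), we end with a minimizer $x^0$ that satisfies
$$|e^jM(x^*-x^0)|\le p^2H^2\eta\le H^{-17}\qquad\text{for all }j.$$
Among the minimizers with this $M$-vector, take the lexicographically smallest. The vectors (weights, $M$-vector) of its distinct items in a brick are dissociated, since a relation $z$ would give two minimizers $x^0\pm z$. Counting subset sums gives property 2.

*Slots.* We partition the columns used by $x^0$, counted with multiplicity, into *slots*. For each item $u$ with multiplicity $x^0_u\ge2H^2$, create $\lfloor x^0_u/(2H^2)\rfloor$ slots of type $u$. Each contains $H$ copies of every item of the brick that is at least as frequent as $u$. This uses at most half of the copies of any item. The rest of the brick, including its option, is its *main slot*.

Consider a compatible family at $x^0$. If a move keeps the option and its rarest removed item $u$ has $x^0_u\ge2H^2$, then its negative part fits into every slot of type $u$. There are at most $x^0_u$ such moves. Every other move fits into the main slot, and there are at most $1+2H^3$ of these per brick. So the family can be spread fractionally over the slots with load at most $H^4$ on each.

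*The form $\chi$.* In Lemma 3, take the slots as groups. The columns of a group are the vectors $Mz$ of the moves $z$ that fit into the slot, with costs $cz\ge0$. Take $y=M(x^*-x^0)$ and $\mathcal K=\mathcal K(H^3)$. Let $Q$ consist of all $\xi\ge0$ with slot sums at most $1$, with $|e^jM\xi|\le H^{-17}$ for all $j$, and with $c\xi\le\gamma/20$. The size condition holds with $Z=H^2K$, and assumption 1 follows from (S2).

The conclusion of Lemma 3 would give a solution of $\mathcal Y$ with image $Mx^*$ and $c$-gap at most $\gamma/2$. This solution would be cheaper than $x^*$. So assumption 2 fails for some $\chi$ with $\nu(\chi)\le H^7$.

By the triangular form in (S1), $\chi$ is congruent modulo $\mathbb Z^p$ to $\theta+\kappa$ with $\theta\in\mathbb G$ and $\kappa\in\mathcal K(1)$. We replace $\chi$ by this vector. If $\theta$ were not new, then (S3) would give assumption 2 for $\chi$. Hence $\theta$ is new.

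*The price.* Apply linear programming duality to $\nu(\chi)\le H^7$. We obtain $\tau_0\ge0$, reals $\pi_j$, and numbers $\lambda_\sigma\ge0$ for the slots $\sigma$, such that
$$\|\chi Mz\|\le\tau_0\,cz+\sum_j\pi_je^jMz+\lambda_\sigma\quad\text{for every move $z$ that fits into $\sigma$},$$
$$\tau_0\gamma/20+H^{-17}\sum_j|\pi_j|+\sum_\sigma\lambda_\sigma\le H^7 .$$
Since $cz\ge0$, we may raise $\tau_0$ in the first inequality to a power of two $\tau\in[20H^7/\gamma,\,40H^7/\gamma]$. Put $f=\tau c+\sum_j\pi_je^jM$. The load bound gives property 3.

By (K2) and property 3, $x^0$ has $f$-gap at most $H^{11}$. Also $f(x^*-x^0)\le41H^7$, which gives property 1. Finally, $\gamma$ and a suitable $\pi^0$ have polynomial encoding length, so $f$ is within the ranges of Step 2 for a polynomial $S$. ∎

In the second case of Lemma 7, let $x'$ be the repaired solution for $f$, and put $b^*=Mx'\in B$. Since $\mathrm{gap}_f(x')\le h_0$, the price $f$ belongs to the set $\Pi$ of Lemma 5 for $(b^*,\tau,h_0)$, and
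$$\tau\big(wx'-\mathrm{LP}(b^*)\big)\le h_0 . \tag{1}$$
Let $q$ be the candidate for $(b^*,\tau)$. Then $b^*\in\mathrm{cap}(q,h_0)$.

**Lemma 8.** *The candidate $q$ passes at every level $\ell<L$.*

*Proof.* Let $A_i\ge0$ be the maximum of the sum in Lemma 7(3) over the families in brick $i$. Let $Z_i\ge0$ be the maximum of $\mathrm{gap}_{f,i}-H\,\mathrm{gap}_{q,i}$ over brick $i$ of $\mathcal R$. Put $X_i=A_i+Z_i$. Lemmas 5 and 7 give $\sum_iX_i\le2H^{13}$.

*Two estimates.* Let $x$ solve an intact brick $i$. By (K2),
$$\|\chi M(x-x^0)\|\le\mathrm{gap}_{f,i}(x)+A_i\le H\,\mathrm{gap}_{q,i}(x)+X_i, \tag{2}$$
where $x^0$ is restricted to the brick.

Now take any brick $i$ and a knapsack of capacity $\Lambda$ in it. We claim that multisets $P,P'$ of its free items with equal weight $\omega\le G^5$ satisfy
$$\|\chi M(P-P')\|\le H^2\,\bar q(P+P')+H^3X_i/\Lambda . \tag{3}$$

By Lemma 7(2), $x^0$ has at least $\Lambda/(2GH)$ copies of some item $u_0$ of this knapsack. Let $\delta$ be its weight. Then $P-P'$ is the difference of the moves $P+(\delta-1)P'-\omega u_0$ and $\delta P'-\omega u_0$. Each can be applied compatibly at least $\Lambda/H^2$ times. Hence
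$$\|\chi M(P-P')\|\le2G\,\bar f(P+P')+2H^2A_i/\Lambda .$$

It remains to compare $\bar f$ with $\bar q$. Take a minimizer of $q$ as in (K3), and let $N=\lfloor\Lambda/(2G^3)\rfloor\,\delta_{u_f}\delta_{u_q}\ge\Lambda/H$. Replace copies of $u_q$ by $N$ copies of an item $u$. The result has $q$-gap $N\bar q_u$ and $f$-gap at least $N\bar f_u$. So $\bar f_u\le H\bar q_u+HZ_i/\Lambda$, and (3) follows.

*Conditions (T1) and (T2).* Round the coefficients of $\kappa$ to multiples of $1/Y$, and run the test with the resulting vector $\tilde\chi$. By (S2), this changes the value on a kernel vector of norm at most $H$ by less than $H^{-24}$. Applying (3) to $g_u$ gives $|\epsilon_u|\le3H^{-24}$ for all items of $\mathcal R'$. This proves (T1).

Let $o$ be an option of $\mathcal R'$ in a brick that is intact in $\mathcal R$. Complete it to a solution $x_o$ using best items and fewer than $G$ other free items per knapsack. Then $\mathrm{gap}_{q,i}(x_o)\le H\beta$ and $\|x_o-\hat x\|_1\le H$ within the brick. Apply (2) to $x_o$ and to $\hat x$. Since $\epsilon_{\hat o}=0$, we get
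$$|\epsilon_o|\le H^2\beta+2X_i+H^{-24}+3H^{-23}.$$
This is at most $\eta$ unless $X_i>\eta/4$, which holds for at most $8H^{33}\le H^2V$ bricks. At most $H^2V$ unmarked bricks are damaged, so (T2) follows.

*Condition (T3).* On kernel vectors of $\mathcal R'$ put $\epsilon'=\epsilon+(\chi-\tilde\chi)M$. Then $\epsilon'z\equiv\chi Mz\pmod 1$, and $|\epsilon'z|\le2H\eta$ for moves. Let $y$ solve brick $i$ of $\mathcal R'$, put $\rho=\mathrm{gap}_{q,i}(y)$, and decompose $y-\hat x$ by (K2).

Suppose first that the brick is intact in $\mathcal R$ and $H\rho+2X_i<1/4$. Adding any partial sum of the moves to $\hat x$ gives a solution of $q$-gap at most $\rho$. By (2), the value of $\epsilon'$ on each partial sum is within $H\rho+2X_i$ of an integer. The steps are smaller than $1/2$, so this integer is always $0$. Hence $|\epsilon'(y-\hat x)|\le H\rho+2X_i$.

In every brick we can instead apply (3) to all moves but one. A knapsack of capacity $\Lambda$ has at most $\Lambda$ such moves. By (K3), the free items of $y$ and $\hat x$ have total $\bar q$-value at most $\rho+1$. Therefore
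$$|\epsilon'(y-\hat x)|\le1+H^2(\rho+1)+sH^3X_i .$$

Use the first bound where it applies and the second elsewhere. For every solution $y$ of $\mathcal R'$ this gives
$$|\epsilon'(y-\hat x)|\le H^6\Big(\mathrm{gap}_q(y)+\sum_iX_i+H^3V\Big).$$
The inequality extends to the convex hull. So $\epsilon'$ varies by at most $4H^9V$ on the set in (T3). By (S2), the function $(\chi-\tilde\chi)M$ varies by at most $p$ there. The sum is at most $Y$. ∎

**Lemma 9.** *If Step 1 does not find $x^*$ in a good state, then the state has a good child.*

*Proof.* By (S1) and (S2), each coordinate varies by at most $HK$ on $B$. Hence $\log\Phi\le2p\log K\le2^L-1$.

If $j_\ell(q)>2j_{\ell+1}(q)+1$ for all $\ell<L$, then $j_0(q)+1>2^L$, which is impossible. So, by Lemma 8, $q$ lies in some class $(\ell,j)$. Its core meets that of a kept candidate $f'$ with $\tau'\le\tau$, possibly $q$ itself. Lemma 4 gives $b^*\in\mathrm{cap}(f',2G^2h_\ell)$. Together with (1), this yields
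$$\mathrm{gap}_{f'}(x')\le2G^2h_\ell+h_0\le Hh_\ell=HV\beta . \tag{4}$$
We show that the child of $(f',\ell)$ is good.

*Condition (G2).* Consider an intact brick with $\mathrm{gap}_{f',i}(x^*)\le\beta$ that remains unmarked. By (K3), $x^*$ has fewer than $G$ newly non-free items in each of its knapsacks. Its new option has $\bar f'$-value at most $\beta$. It is the cheapest option with its weights and $M$-vector, because $x^*$ is the unique optimum. So the brick stays intact. By (4), at most $HV$ unmarked bricks become damaged. Condition (T2) bounds the number of new marks.

By (K3) and Lemma 6, $x^*$ has at most $sG+H+\mathrm{gap}_{f',i}(x')/\beta$ newly non-free items in brick $i$. A newly damaged brick had at most $H$ non-free items before. So the last quantity in (G2) grows by at most $3H\cdot H^3V+HV\le4H^4V$.

*Condition (G1).* Let $y$ be a solution of $\mathcal R'$ within distance $E$ of $x^*$. It is also a solution of $\mathcal R$, so $My\in B$. In the bricks where $y$ agrees with $x^*$, it agrees with $x'$. In each of the at most $E$ other bricks, (K3) gives
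$$\mathrm{gap}_{f',i}(y)\le\mathrm{gap}_{f',i}(x')+\beta\big(1+sG+\mathrm{dist}_i(y,x')\big).$$
Thus $\mathrm{gap}_{f'}(y)\le Hh_\ell+HE\beta\le h_{\ell+1}$. So $My\in\mathrm{cap}(f',h_{\ell+1})$, and $y$ belongs to the set in (T3). Its image in the child therefore lies in $B'$. ∎

### 3.4 Running Time

*Proof of Theorem 2.* The root is good and the depth is bounded, so Lemma 9 shows that $x^*$ is found. Only feasible solutions are ever returned.

Give each state the weight $\Psi=\Phi^2(HY)^{2(p_{\max}-p)}\ge1$. In class $(\ell,j)$, the kept cores are disjoint subsets of $B^{+m}$ of size at least $2^{-j}\Phi$. So the class gives at most $2^j$ children.

Each of them has $j_{\ell+1}\ge(j-2)/2$. Its value of $\Phi$ is therefore at most $2^{-(j-2)/2}\Phi$, multiplied by at most $mY+1\le HY$ if a row is added. So the children of one class have total weight at most $4\Psi$.

There are at most $L2^L$ classes, the depth is at most $r\log K$, and the root has $\Phi\le(H^2K)^r$. The number of states is thus at most
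$$2\,(4L2^L)^{r\log K}(H^2K)^{2r}(HY)^{2p_{\max}}=H^{O(rL^2)} .$$

In one state, the options of a brick, the sumsets, the vectors $\chi$ and the dynamic programming tables number $K^{O(p+s)}$, up to a polynomial in the input size. All linear programs have encoding length polynomial in these quantities. Since $K^{O(p+s)}=H^{O((r+s)L^2)}$, the theorem follows. ∎

## 4 $n$-fold Integer Programs

*Proof of Theorem 1.* If $\log(nt)>(r+s)^3\log(rsa)$, then the algorithm of [7] uses $(nt)^{O(1)}$ operations. So assume the opposite.

**Step 1: Normalizing the bounds.** Replace each of the at most $s$ disregarded upper bounds in a brick by a local equation with a slack variable. Split free variables, and negate and translate the others. This at most doubles $s$ and $t$. Now a brick has *unbounded* variables $x\ge0$, and *bounded* variables $x'\ge0$ whose upper bounds sum to at most $R$.

Put $G=(c_0rR)^{c_0}(sa)^{c_0s^2}$ for a sufficiently large absolute constant $c_0$. Define $H$, $L$ and $E$ as in Section 3.1. Then $s\le G$ and $2^L\le G$.

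**Step 2: Reducing the numbers.** Solve the relaxation by Tardos's algorithm [22]. If it is infeasible, stop. If it is unbounded, it remains to decide feasibility, and we continue with $w=0$.

The Graver elements of the constraint matrix have norm at most $\Gamma=(rsa)^{O(rs)}$ [9]. If (IP) is feasible, then some optimum is within $\ell_\infty$-distance $nt\Gamma$ of the fractional optimum; see [17, proof of Theorem 1]. Raise the lower bounds of the unbounded variables accordingly, and translate them back to zero. Then the right-hand sides have encoding length polynomial in $nt$ and $\log H$. Some optimum has all unbounded variables at most $U=2nt\Gamma$.

The algorithm of Frank and Tardos [12] replaces $w$, in strongly polynomial time, by a vector of encoding length polynomial in $nt$ and $\log(UHE)$. It preserves the sign of $wz$ for all integer $z$ with $\|z\|_1\le2n(tU+HE)$. This covers every comparison between solutions considered below.

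Among the optima with $\mathbf 1x\le tU$ in every brick, fix the lexicographically smallest. In each brick, the columns of its nonzero unbounded variables, extended by an entry $1$, are dissociated. Indeed, a relation could be both added and subtracted. So there are $O((r+s)\log((r+s)a))$ such variables, as in [10].

**Step 3: Decomposing a brick.** Write the local equations as $Dx+D'x'=b^i$. Consider the polytope of nonnegative solutions of
$$Dx+y^+-y^-=b^i,\qquad \mathbf 1(y^++y^-)+y^0=saR,\qquad \mathbf 1x+x^0=tU .$$
Denote this system by $\tilde Dz=\tilde b$. It has full row rank $s'=s+2$, and its minors are at most $g=(s'a)^{s'}$ in absolute value. If the polytope is empty, then (IP) is infeasible.

For a basis $\mathcal B$, let $v_{\mathcal B}(\rho)$ be the basic solution with right-hand side $\rho$. Consider the cone
$$\{\rho\mid v_{\mathcal B}(\rho)\ge0\text{ for all }\mathcal B\text{ with }v_{\mathcal B}(\tilde b)\ge0\}.$$
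It is pointed, contains $\tilde b$, and is defined by integer inequalities with coefficients at most $g$. By Cramer's rule and Carathéodory's theorem,
$$\tilde b=\sum_{j\le s'}\alpha_j\rho_j,\qquad\alpha_j\ge0,$$
where the $\rho_j$ are nonzero integer vectors of the cone with $\|\rho_j\|_\infty\le(s'g)^{s'}$. There are at most $(2a+1)^{s'}$ distinct columns, so this representation can be computed within our time bound.

Call $j$ *large* if $\alpha_j\ge E$. The last two coordinates of every $\rho_j$ are nonnegative, and $saR<E$. So a large $j$ has the form $\rho_j=(\rho'_j,0,\rho''_j)$ with $\rho''_j\ge1$, and $\alpha_j\le tU$.

**Step 4: Building the program.** For each large $j$, create a knapsack of capacity $\Lambda_j=\lfloor\alpha_j\rfloor$.

- Its items of weight $\delta\in[g]$ are the integer vectors $x\ge0$ with $Dx=\delta\rho'_j$ and $\mathbf 1x\le\delta\rho''_j$.
- The options with weights $\omega_j\in\{0,\dots,G^2\}$ are the integer pairs $(x,x')$ within their bounds that satisfy $\mathbf 1x\le GE$ and
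$$Dx+D'x'=b^i-\sum_{j\text{ large}}(\Lambda_j-\omega_j)\rho'_j .$$

Costs and linking vectors are inherited from (IP). Among columns with equal weights and equal linking vector, keep a cheapest one. A dynamic program over the $r+s$ sums and $\mathbf 1x$ finds these columns in time $(HE)^{O(r+s)}$ times a polynomial. The resulting program is $H$-regular. Adding up the columns of any of its feasible solutions gives a feasible solution of (IP) with the same cost.

Conversely, our fixed optimum gives an integer point $z$ of the polytope in Step 3, with $y^+-y^-=D'x'$. It has at most $G$ nonzero entries. So it is a convex combination of at most $G$ vertices:
$$z=\sum_{\mathcal B}\mu_{\mathcal B}\,v_{\mathcal B}(\tilde b)=\sum_{\mathcal B}\sum_j\mu_{\mathcal B}\,\alpha_j\,v_{\mathcal B}(\rho_j).$$
Let $\delta_{\mathcal B}\le g$ be the absolute determinant of $\mathcal B$. For large $j$, the vector $\delta_{\mathcal B}v_{\mathcal B}(\rho_j)$ is integral and nonnegative, and its $y$-part vanishes. So its $x$-part is an item of weight $\delta_{\mathcal B}$. Take $\lfloor\mu_{\mathcal B}\alpha_j/\delta_{\mathcal B}\rfloor$ copies of it.

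These copies fill knapsack $j$ up to a remainder between $0$ and $Gg\le G^2$. What is left of $x$ is integral and nonnegative, with sum at most $s'E(s'g)^{s'}\le GE$. Together with $x'$ it is an option. Passing to the cheapest equivalent columns does not increase the cost. Hence the two programs have the same optimal value.

**Step 5: Solving.** Apply Theorem 2. We have $\log H=O(s^2\log(sa)+\log(rR))$ and $L=O(\log(rs\log(aR)))$, which gives the stated bound. After Step 2, the size of the numbers no longer depends on $w,b,l,u$ except through $R$. ∎

## 5 Outlook

The main remaining question is whether the dependence on $R$ can be removed. Lemma 6 repairs a brick by adding copies of a best item, and many upper bounds of different magnitudes can prevent this.

A second question is whether $rs^2$ can be lowered to $rs$. The extra factor comes from the length of the rays $\rho_j$ in Section 4. An answer would also decide whether the cubic exponent for square blocks discussed in [20] is necessary.

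Finally, we do not know whether the same exponent can be combined with an almost linear dependence on $n$, or extended to tree-fold programs.

## References

1. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74, 2008.
2. I. Bárány, D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 1988.
3. L. Chen, Y. Mao, G. Zhang. Subset sum and integer programming feasibility test in near-optimal time. arXiv:2610.12953.
4. L. Chen, Y. Mao, G. Zhang. Bounded integer programming in almost $N^{2d}$ time. arXiv:2610.25955.
5. L. Chen, Y. Mao, G. Zhang. Bounded integer programming via min-plus convolution. arXiv:2611.24386.
6. D. Conlon, J. Fox, H. T. Pham. Homogeneous structures in subset sums and non-averaging sets. Preprint, 2023.
7. J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, R. Weismantel. Block-structured integer and linear programming in strongly polynomial and near linear time. *SODA* 2021.
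8. J. Cslovjecsek, M. Koutecký, A. Lassota, M. Pilipczuk, A. Polak. Parameterized algorithms for block-structured integer programs with large entries. *SODA* 2024.
9. F. Eisenbrand, C. Hunkenschröder, K.-M. Klein. Faster algorithms for integer programs with block structure. *ICALP* 2018.
10. F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Lett.* 34, 2006.
11. F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms* 16, 2020.
12. A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.
13. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
14. K. Jansen, A. Lassota, L. Rohwedder. Near-linear time algorithm for $n$-fold ILPs via color coding. *SIAM J. Discrete Math.* 34, 2020.
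15. K. Jansen, F. Ohnesorge, B. Schumacher. Canonical truncation for mixed-integer and combinatorial $n$-fold optimization. arXiv:2611.16820.
16. D. Knop, M. Koutecký, M. Mnich. Combinatorial $n$-fold integer programming and applications. *Math. Program.* 184, 2020.
17. M. Koutecký, A. Levin, S. Onn. A parameterized strongly polynomial algorithm for block structured integer programs. *ICALP* 2018; arXiv:1802.05859.
18. T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46, 1999.
19. K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330.
20. L. Rohwedder, K. Węgrzycki. Fine-grained equivalence for problems related to integer linear programming. *ITCS* 2025.
21. T. Tao, V. Vu. *Additive Combinatorics.* Cambridge University Press, 2006.
22. É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.* 34, 1986.
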